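# Independent Component Analysis by Hebbian Learning without Whitening, Normalization or Sign Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hebbian-like rules for Independent Component Analysis (ICA) usually whiten the data, normalize the weight vector, and match a sign to the source. We ask which components can still be learned when all three mechanisms are removed. We study the averaged dynamics, for zero-mean sources of finite variance and learning functions with a bounded continuous derivative. A component is a linearly stable equilibrium for some learning function if and only if its distribution is neither Gaussian nor Student's t. For regular densities, the best attainable asymptotic variance is the reciprocal of an explicit Fisher-type distance from the Student family. One fixed learning function stabilizes every component outside this family, at gains that depend on the source. Finally, if some source is not a Gaussian scale mixture, a learning function adapted to the source distributions has a contrast whose global maxima all separate. For one source in a Gaussian background, this condition is also necessary. We do not claim convergence from arbitrary initial points.

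*Key words:* Independent Component Analysis, Hebbian learning, Bussgang algorithms, Student's t distribution, Gaussian scale mixtures.

## 1 Introduction

### 1.1 The ICA Model

In ICA one observes a random vector

$$\mathbf{x}=\mathbf{A}\mathbf{s}, \tag{1}$$

where $\mathbf{A}$ is an unknown invertible $n\times n$ matrix, $n\ge2$. The independent components (ICs), or sources, $s_1,\dots,s_n$ are mutually independent, with zero mean and unit variance. The data is not whitened here, so $\mathbf{A}$ need not be orthogonal.

Let $\mathbf{b}_i$ be the $i$-th column of $(\mathbf{A}^T)^{-1}$, so that $\mathbf{b}_i^T\mathbf{x}=s_i$. A neuron with weight vector $\mathbf{w}$ has found $s_i$ when $\mathbf{w}=r\mathbf{b}_i$ with $r\neq0$. We call such a point *separating*, and $r$ its *gain*.

### 1.2 Hebbian Learning and Its Auxiliary Mechanisms

Hyvärinen and Oja [13] showed that almost any non-linear function $f$ can be used to find an IC through the rule $\Delta\mathbf{w}\propto\sigma\mathbf{x}f(\mathbf{w}^T\mathbf{x})$. Their local convergence theorem has three provisos. The data is white, the norm of $\mathbf{w}$ is held at one, and $\sigma$ is the sign of $E\{s_if(s_i)-f'(s_i)\}$. Each $f$ thus splits the source distributions into two half-spaces, and the neuron must know or estimate which of them contains its source.

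Their theorem leaves $f$ almost free. We ask whether this freedom can be spent on removing the provisos. What remains is the *unconstrained Hebbian rule*

$$\Delta\mathbf{w}\propto\mathbf{x}f(\mathbf{w}^T\mathbf{x}), \tag{2}$$

applied to unwhitened data. Each synapse uses only its own input and the output of the neuron, and nothing is stored except the weights.

We determine which ICs this rule can learn, and how accurately. In ordinary ICA, the only exceptional distribution is the Gaussian. For rule (2) there are two larger exceptional classes. For local stability, the exceptions are exactly the Student laws, with the Gaussian as their limit. For global optimality in a Gaussian background, they are exactly the Gaussian scale mixtures.

Section 2 reviews earlier work, and Section 3 states the results. Section 4 discusses them, Section 5 works out examples, and Section 6 concludes. The proofs are in the appendices.

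## 2 Constrained vs. Unconstrained Rules

One way to avoid whitening is to add another mechanism. Infomax [1] and its equivariant variants couple a full set of neurons through a matrix term; see [8] for a recent account of their stability. Mathis and Douglas [15] studied whether one non-linearity can serve all sources in that setting. For a single neuron, Brito and Gerstner [5] obtain invariance to input correlations from a sliding threshold of the BCM type [3], which is an additional state variable. The issue matters for neural models, since accurate whitening may not be biologically available [6].

The other way is to use (2) as it stands. In blind equalization, such rules are called Bussgang algorithms. The constant modulus algorithm [9] works for sources of negative kurtosis [17], and Benveniste, Goursat and Ruget [2] treat a class of sub-Gaussian densities. For super-Gaussian sources one normally restores a constraint. Mathis and Douglas [16] analyzed why unconstrained Bussgang algorithms generally fail on impulsive signals, and proposed a modified algorithm.

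This experience suggests that the dividing line for (2) runs between sub-Gaussian and super-Gaussian sources. Once all learning functions are admitted, it does not. To our knowledge, neither the exact exceptional classes nor the optimal variance have been determined before.

Several of our tools are classical. The stability calculation in Section 3.1 is the usual one for Bussgang rules, and parallels [13]. Identity (7) is the Stein identity of a Pearson law [7], and (A.1) is the zero-bias identity [10]. Section 3.4 adapts Birkhoff's idea of a universal function [4]. The use of a subadditive functional in Appendix D follows an idea from projection pursuit [11].

## 3 The Unconstrained Hebbian Rule

### 3.1 Stability Conditions

A *learning function* is a continuously differentiable $f:\mathbb{R}\to\mathbb{R}$ with bounded derivative. It need not be odd. Let $F'=f$, and define the contrast $H(\mathbf{w})=E\{F(\mathbf{w}^T\mathbf{x})\}$, which is twice continuously differentiable. As is customary for annealed learning rates [14], we study the averaged form of (2):

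$$\dot{\mathbf{w}}=E\{\mathbf{x}f(\mathbf{w}^T\mathbf{x})\}=\nabla H(\mathbf{w}). \tag{3}$$

We call an equilibrium *stable* if it is linearly stable, that is, if the Hessian of $H$ is negative definite there.

Put $\mathbf{z}=\mathbf{A}^T\mathbf{w}$ and $s=s_i$, and let $\mathbf{e}_i$ be the $i$-th coordinate vector. By independence, the gradient with respect to $\mathbf{z}$ at $r\mathbf{e}_i$ is $E\{sf(rs)\}\mathbf{e}_i$. The Hessian is diagonal, with entry $E\{s^2f'(rs)\}$ in position $i$ and $E\{f'(rs)\}$ elsewhere. Hence $r\mathbf{b}_i$ is a stable equilibrium if and only if

$$E\{sf(rs)\}=0,\qquad E\{s^2f'(rs)\}<0,\qquad E\{f'(rs)\}<0. \tag{4}$$

These conditions involve neither $\mathbf{A}$ nor the other ICs. They hold for $(f,r)$ exactly when they hold for $(f_r,1)$, where

$$f_r(y)=f(ry)/r. \tag{5}$$

### 3.2 The Learnable Components

For $0\le\alpha<1$, let $Q_\alpha(y)=1-\alpha+\alpha y^2$. Define probability densities by

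$$p_0(y)\propto e^{-y^2/2},\qquad p_\alpha(y)\propto Q_\alpha(y)^{-1-1/(2\alpha)}\quad(\alpha>0). \tag{6}$$

For $\alpha>0$ this is Student's t density with $1+1/\alpha$ degrees of freedom, scaled to unit variance. We call these laws, including the Gaussian, the *Student family*. If $s$ has density $p_\alpha$, then

$$E\{sf(rs)\}=r\left[\alpha E\{s^2f'(rs)\}+(1-\alpha)E\{f'(rs)\}\right]. \tag{7}$$

This is incompatible with (4): if the gain is stable, the direction is not. There is no other obstruction.

**Theorem 1.** *Assume model (1).*

*(a) There is a learning function for which some $r\mathbf{b}_i$, $r\ne0$, is a stable equilibrium if and only if the law of $s_i$ is outside the Student family.*

*(b) Suppose that $s_i$ is in the Student family and that another IC is Gaussian. Then no learning function makes any $r\mathbf{b}_i$, $r\neq0$, asymptotically stable, even with a singular Hessian.*

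The proof is in Appendix A. No density, symmetry or higher moment is assumed.

### 3.3 The Best Attainable Accuracy

Suppose that (4) holds. Given $N$ independent observations, consider the consistent root $\hat{\mathbf{w}}$ of $\sum_t\mathbf{x}(t)f(\mathbf{w}^T\mathbf{x}(t))=0$ near $r\mathbf{b}_i$, and put $\hat{\mathbf{z}}=\mathbf{A}^T\hat{\mathbf{w}}$. If $E\{s^2f(rs)^2\}<\infty$, the usual linearization of an estimating equation applies. It shows that each scaled crosstalk coefficient $\sqrt N\,\hat z_j/\hat z_i$, $j\neq i$, is asymptotically normal with variance

$$V(f,r)=\frac{E\{f(rs)^2\}}{r^2\,(E\{f'(rs)\})^2}. \tag{8}$$

We take (8) as our measure of accuracy.

Call $s$ *regular* if it has a locally absolutely continuous density $p$ on $\mathbb{R}$ whose score $\psi=-p'/p$ satisfies $E\{(1+s^2)^2\psi(s)^2\}<\infty$. For regular $s$, define

$$J=\min_{a\in\mathbb{R},\;c\ge0}E\left\{\left[(1+cs^2)\psi(s)-as\right]^2\right\}. \tag{9}$$

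Student scores have the form $ay/(1+cy^2)$. Thus $J$ is a weighted Fisher distance from the Student family.

**Theorem 2.** *Let $s$ be regular and outside the Student family. Then $J>0$, and the infimum of $V(f,r)$ over all learning functions and gains satisfying (4) equals $1/J$. Writing $\psi=\psi(s)$ and $u_+=\max(u,0)$, we have*

$$J=E\{\psi^2\}-1-\frac{\left(3-E\{s^2\psi^2\}\right)_+^2}{E\{s^4\psi^2\}-9}. \tag{10}$$

The proof is in Appendix B. With whitening and normalization, the best variance of a one-unit rule is $1/(E\{\psi^2\}-1)$ [12]. The last term of (10) is therefore the exact price of removing the auxiliary mechanisms. The price is zero if and only if $E\{s^2\psi^2\}\ge3$.

### 3.4 One Learning Function for All Learnable Components

In Theorem 1, the function $f$ depends on the source, so it could be hiding a choice of sign. This dependence can be removed. By (5), changing the gain changes the effective non-linearity, and one function can offer different shapes at different gains.

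Call a learning function *rich* if it has the following two properties:

- $f'(0)<0$.
- For every continuous $g:\mathbb{R}\to[-1,1]$, there are $r_k\to\infty$ such that $f'(r_ky)\to g(y)$ uniformly on compact subsets of $\mathbb{R}\setminus\{0\}$.

**Theorem 3.**

*(a) Let $f$ be rich. For every $s$ outside the Student family, (4) holds for a sequence of gains tending to infinity. If $s$ is regular, the sequence can be chosen so that $V(f,r)\to1/J$.*

*(b) Rich functions exist. If $B$ is a two-sided Brownian motion with $B(0)=0$, then*

$$f(y)=-\int_0^y\cos B\big(\operatorname{sign}(t)\log^+|t|\big)\,dt \tag{11}$$

*is rich with probability one.*

*(c) The gains cannot be confined in advance. For every learning function and all $0<r_1<r_2<\infty$, some source outside the Student family violates (4) at every gain with $r_1\le|r|\le r_2$.*

The proof is in Appendix C. A single rich $f$ serves all dimensions, all mixing matrices and all learnable sources.

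### 3.5 Global Maxima of the Contrast

A contrast function is normally expected to reach its global maximum only at separating points. This stronger requirement leads to a larger exceptional class.

A *Gaussian scale mixture* is the law of $\sqrt W\,\nu$, where $\nu$ is standard Gaussian and $W\ge0$ is independent of $\nu$. The Student and Laplace laws are examples. A source that is asymmetric, bounded, discrete, or of negative kurtosis is never of this form.

**Theorem 4.** *Assume model (1).*

*(a) Suppose that at least one IC is not a Gaussian scale mixture. Then there is a function*

$$F(y)=K(y)-\lambda y^2,\qquad\lambda>0, \tag{12}$$

*with $K$ and all its derivatives bounded, for which $H$ attains its maximum over $\mathbb{R}^n$ and every global maximizer is a stable separating point. The IC found at such a point is not a Gaussian scale mixture. The function $F$ depends on the source laws, but not on $\mathbf{A}$.*

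*(b) Suppose that $s_2,\dots,s_n$ are Gaussian. There is a learning function for which $H$ attains its maximum, and attains it only at non-zero multiples of $\mathbf{b}_1$, if and only if $s_1$ is not a Gaussian scale mixture.*

The proof is in Appendix D. It obtains $K$ by projecting a characteristic function onto those of the Gaussian scale mixtures.

## 4 Discussion

### 4.1 What has become of the two half-spaces?

At a stable separating point, (4) gives

$$E\{sf_r(s)-f_r'(s)\}=-E\{f'(rs)\}>0.$$

The source therefore lies in the positive half-space of $f_r$, in the sense of [13]. The sign condition still holds, but the neuron meets it through the length of its weight vector. Normalization removes exactly this degree of freedom.

### 4.2 Limitations

Theorems 1–3 are local. They do not exclude non-separating attractors, which also occur for standard constrained rules [18]. Theorem 3 gives no bound on the gain needed for a given source, and we do not propose (11) as a practical non-linearity. Theorem 4 controls the global maxima only.

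For independent Gaussian scale mixtures in general, we do not classify when the global maxima can be made separating. The hypothesis of Theorem 4(a) cannot simply be dropped, even when no source is Gaussian. Let $W_1,W_2$ be standard exponential and $U$ uniform on $(0,1)$, all independent. Then $U(W_1+W_2)$ is standard exponential. For two Laplace ICs, it follows that

$$H(r\mathbf{b}_1)=H(r\mathbf{b}_2)=E\left\{H\left(r\sqrt U(\mathbf{b}_1+\mathbf{b}_2)\right)\right\}.$$

So for every $f$, each separating point is matched or exceeded by some equal mixture.

## 5 Worked Examples

Simple learning functions can already serve sources of both kurtosis signs. Take

$$f(y)=-y+\tfrac72y^3-y^5. \tag{13}$$

Its derivative is unbounded, but Section 3.1 remains valid if all ICs have six moments. Write $m_k=E\{s^k\}$ and $R=r^2$. The first condition in (4) becomes $m_6R^2-\frac72m_4R+1=0$. When the roots are real and distinct, the second condition holds at the larger one. The third condition reads $-1+\frac{21}2R-5m_4R^2<0$.

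| Source | $m_4$ | $m_6$ | Larger root $R$ | $E\{f'(rs)\}$ |
|---|---|---|---|---|
| Binary | 1 | 1 | 3.186 | −18.30 |
| Uniform | 9/5 | 27/7 | 1.455 | −4.78 |
| Laplace | 6 | 90 | 1/6 | −1/12 |

All three ICs are stable under the same rule, for every mixing matrix.

Next we evaluate the price in Theorem 2. For the Laplace law, $\psi^2=2$, so $E\{\psi^2\}-1=1$ and $J=2/3$. Removing the auxiliary mechanisms multiplies the best variance by exactly $3/2$.

For the logistic law,

$$E\{\psi^2\}=\frac{\pi^2}{9},\qquad E\{s^2\psi^2\}=\frac43+\frac{\pi^2}{9},\qquad E\{s^4\psi^2\}=8+\frac{7\pi^2}{15}.$$

Here $J\approx0.0065$, and the best variance grows by a factor of about 15. The logistic law is hard to learn in this way because it is close to a Student law.

## 6 Conclusion

Whitening, normalization and sign adaptation are not needed for the local stability of Hebbian ICA, unless the source belongs to the Student family. For regular sources, the distance from that family determines the best attainable variance. If the source must also give the global maximum of the contrast in a Gaussian background, the exceptional class grows to the Gaussian scale mixtures.

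## Appendix A: Proof of Theorem 1

Let $\mu$ be the law of $s=s_i$, and put

$$T(t)=E\{s1_{s>t}\}=-E\{s1_{s\le t}\}\ge0.$$

Writing $f(s)=f(0)+\int_0^sf'$ and applying Fubini's theorem gives

$$E\{sf(s)\}=\int f'(t)T(t)\,dt,\qquad\int T(t)\,dt=1. \tag{A.1}$$

**Part (a), necessity.** From (6), $(Q_\alpha p_\alpha)'=-tp_\alpha$, and $Q_\alpha p_\alpha$ vanishes at infinity. Hence $T=Q_\alpha p_\alpha$. Applying (A.1) to $f(r\,\cdot)$ gives (7), which contradicts (4).

**Part (a), sufficiency.** Suppose that no learning function satisfies (4) with $r=1$. Then the linear subspace

$$\left\{\big(E\{f'(s)\},E\{s^2f'(s)\}\big):E\{sf(s)\}=0\right\}\subset\mathbb{R}^2$$

misses the open negative quadrant. It is therefore orthogonal to $(1-\alpha,\alpha)$ for some $\alpha\in[0,1]$. Extend the notation by $Q_1(t)=t^2$.

The linear functional $f\mapsto E\{Q_\alpha(s)f'(s)\}$ vanishes on the kernel of $f\mapsto E\{sf(s)\}$, so it is a multiple of that functional. Taking $f(y)=y$ shows that the multiple is one. Since $f'$ can be any bounded continuous function, (A.1) gives

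$$Q_\alpha(t)\,\mu(dt)=T(t)\,dt. \tag{A.2}$$

By definition, $dT=-t\,\mu(dt)$. So on any open interval where $Q_\alpha>0$, the function $T$ is locally absolutely continuous and satisfies $T'=-tT/Q_\alpha$.

If $\alpha=1$, then $T$ is a multiple of $1/|t|$ on each open half-line. This contradicts $\int T=1$. Thus $\alpha<1$, and the differential equation holds on all of $\mathbb{R}$. Its solutions are the multiples of $Q_\alpha p_\alpha$. By (A.2), $\mu$ has density $p_\alpha$.

**Part (b).** The contrast increases strictly along non-constant trajectories of (3). An asymptotically stable equilibrium is therefore a strict local maximum.

Suppose that $r_0\mathbf{b}_i$ is one, with $r_0\neq0$, and let $\nu$ be the other, Gaussian, IC. Then

$$h(r,v)=E\{F(rs+\sqrt{2v}\,\nu)\},\qquad v\ge0,$$

has a strict local maximum at $(r_0,0)$. Gaussian integration by parts gives $h_v=E\{f'(rs+\sqrt{2v}\,\nu)\}$. By continuity this also holds, as a one-sided derivative, at $v=0$. Applying (7) conditionally on $\nu$ yields

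$$h_r=r\left[\alpha h_{rr}+(1-\alpha)h_v\right]. \tag{A.3}$$

Take a small closed half-disc centered at $(r_0,0)$, on which $r\ne0$ and the center is the unique maximizer of $h$. For small $\epsilon>0$, the function $h+\epsilon v$ attains its maximum on the half-disc away from the bounding arc. At that point, $h_r=0$, $h_{rr}\le0$ and $h_v\le-\epsilon$. Since $\alpha<1$, this contradicts (A.3). ∎

## Appendix B: Proof of Theorem 2

By (5) we may take $r=1$, since $V(f,r)=V(f_r,1)$. Inner products and norms in this appendix are those of $L^2(\mu)$.

Let $q(y)$ be $1$ or $y^2$, and let $f$ be a learning function. By regularity and the Cauchy–Schwarz inequality, $(qfp)'$ is integrable, so $qfp$ has limits at $\pm\infty$. These limits are zero, because $qfp/y$ is integrable at infinity. Hence

$$E\{f'(s)\}=\langle f,\psi\rangle,\qquad E\{s^2f'(s)\}=\langle f,s^2\psi-2s\rangle. \tag{B.1}$$

Taking $f(y)=y$ gives $\langle s,\psi\rangle=1$ and $\langle s,s^2\psi\rangle=3$. Therefore

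$$u=\psi-s,\qquad v=s^2\psi-3s$$

are orthogonal to $s$, and

$$\|u\|^2=E\{\psi^2\}-1,\quad\langle u,v\rangle=E\{s^2\psi^2\}-3,\quad\|v\|^2=E\{s^4\psi^2\}-9.$$

We have $v\neq0$, since otherwise $s\psi=3$ almost surely, contrary to $\langle s,\psi\rangle=1$.

Minimizing over $a$ in (9) gives $J=\min_{c\ge0}\|u+cv\|^2$, which is (10). The minimizing vector $\rho=u+c_*v$ satisfies

$$\langle\rho,v\rangle\ge0,\qquad c_*\langle\rho,v\rangle=0,\qquad\langle\rho,u\rangle=\|\rho\|^2=J. \tag{B.2}$$

By (B.1), conditions (4) are equivalent to

$$\langle f,s\rangle=0,\qquad\langle f,v\rangle<0,\qquad\langle f,u\rangle<0, \tag{B.3}$$

and under these conditions $V(f,1)=\|f\|^2/\langle f,u\rangle^2$.

**Lower bound.** Under (B.3), we have $\langle f,\rho\rangle\le\langle f,u\rangle<0$. Thus $0<\langle f,u\rangle^2\le J\|f\|^2$. Theorem 1 supplies a learning function $f_0$ satisfying (B.3), so $J>0$. The same inequality gives $V\ge1/J$.

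**Sharpness.** By (B.2), the element $-\rho+\epsilon f_0$ of $L^2(\mu)$ satisfies (B.3) for every $\epsilon>0$. Its ratio $\|f\|^2/\langle f,u\rangle^2$ tends to $1/J$ as $\epsilon\to0$.

Since $\mu$ has a density, this element can be approximated in $L^2(\mu)$ by smooth functions with compact support in $\mathbb{R}\setminus\{0\}$. Subtract from each approximant its projection on $s$. The results are learning functions, and they eventually satisfy (B.3). Their ratios converge to that of $-\rho+\epsilon f_0$. So the infimum is $1/J$, even among learning functions with $f(0)=0$. ∎

## Appendix C: Proof of Theorem 3

**Part (a).** By Theorem 1 and (5), some learning function $f_0$ satisfies (4) with $r=1$. Adding a constant does not affect (4), so assume $f_0(0)=0$. Put $g=f_0'$ and $\pi_0=P(s=0)$. After multiplying $f_0$ by a small positive number, we may assume that $|g|\le1$, and also that $\sup|g|<\pi_0|f'(0)|$ if $\pi_0>0$.

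Take $r_k$ from the definition of richness. By bounded convergence, $f(r_ky)/r_k\to f_0(y)$ for every $y$. These functions are bounded by $C(1+|y|)$, so for each $\tau>0$,

$$E\{sf(r_k\tau s)\}/r_k\to E\{sf_0(\tau s)\}.$$

The limit vanishes at $\tau=1$ and has a negative derivative there. By the intermediate value theorem, for large $k$ there are $\tau_k\to1$ such that the gains $\tilde r_k=r_k\tau_k$ satisfy $E\{sf(\tilde r_ks)\}=0$.

Locally uniform convergence gives $f'(\tilde r_ky)\to g(y)$ for $y\ne0$. Therefore

$$E\{s^2f'(\tilde r_ks)\}\to E\{s^2g(s)\}<0,$$

$$E\{f'(\tilde r_ks)\}\to\pi_0f'(0)+E\{g(s)1_{s\neq0}\}<0.$$

The last inequality follows from (4) if $\pi_0=0$, and from the bound on $g$ otherwise. So (4) holds at $\tilde r_k$ for all large $k$.

If $s$ is regular, then $\pi_0=0$, and dominated convergence also gives $V(f,\tilde r_k)\to V(f_0,1)$. Multiplying $f_0$ by a constant does not change $V$. By Appendix B, we may choose $f_0$ with $f_0(0)=0$ and $V(f_0,1)$ arbitrarily close to $1/J$. A diagonal choice of gains completes the proof.

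**Part (b).** The function (11) has a bounded continuous derivative, and $f'(0)=-1$. Fix $g$ and an integer $m\ge1$. Put $t_k=k(2m+1)$ and $r_k=e^{t_k+m}$ for $k\ge1$. Let $\Omega_k$ be the event that

$$|f'(r_ky)-g(y)|<1/m\quad\text{whenever }e^{-m}\le|y|\le e^m.$$

This event depends only on $B$ in the two windows $t_k\le|t|\le t_k+2m$. It occurs if, modulo $2\pi$, the path stays within less than $1/m$ of the continuous function corresponding to $\arccos(-g(y))$.

Condition on $B(t)$ for $|t|\le t_k-1$, which determines all earlier events. The two values $B(\pm t_k)$ modulo $2\pi$ are then independent, with densities bounded below by an absolute constant. The subsequent outward increments are independent of these values and of the conditioning. They lie in the required uniform neighborhoods with a positive probability that does not depend on $k$, because Wiener measure has full support.

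The conditional probability of $\Omega_k$ is thus bounded below, and infinitely many $\Omega_k$ occur almost surely. Apply this to all $m$ and to a countable family of functions $g$ that is dense for locally uniform convergence. Richness follows by a diagonal argument.

**Part (c).** We use symmetric sources, so it suffices to consider $r>0$. Put

$$\kappa(r)=\int yf(ry)p_0(y)\,dy=r^{-2}\int_0^\infty y\,[f(y)-f(-y)]\,p_0(y/r)\,dy.$$

This function is analytic on $(0,\infty)$. If it vanishes identically, uniqueness of the Laplace transform shows that $f$ is even. Then a symmetric binary source has $E\{f'(rs)\}=0$ for all $r$, and we are done.

Otherwise, $\kappa$ has finitely many zeros in $[r_1,r_2]$, each of finite order. For a smooth even function $\eta$ of compact support, the function

$$\kappa_\eta(r)=r^{-2}\int yf(y)\eta(y/r)\,dy$$

is smooth on $(0,\infty)$. Choose $\eta\ne0$ satisfying the following finitely many homogeneous linear conditions:

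- $\int\eta=\int y^2\eta=0$.
- At each of these zeros, $\kappa_\eta$ vanishes to at least the same order as $\kappa$.
- At each of these zeros, $\int f'(ry)\eta(y)\,dy=0$.

Then $|\kappa_\eta|\le C|\kappa|$ on $[r_1,r_2]$. For small $\epsilon>0$, the function $p_0+\epsilon\eta$ is a density with zero mean and unit variance. It lies outside the Student family, because it differs from $p_0$ but has the same tails.

Its equilibrium gains in $[r_1,r_2]$ are the zeros of $\kappa+\epsilon\kappa_\eta$, which are exactly those of $\kappa$. At each of them, (7) with $\alpha=0$ and the last condition give $E\{f'(rs)\}=\kappa(r)/r=0$. So (4) fails. ∎

## Appendix D: Proof of Theorem 4

We work in the coordinates $\mathbf{z}=\mathbf{A}^T\mathbf{w}$, and write $H(\mathbf{z})=E\{F(\mathbf{z}^T\mathbf{s})\}$. We first build a non-linear functional of the output law whose maximizers separate. We then replace it by a supporting linear functional.

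**Step 1: a distance from the scale mixtures.** Regard the complex space $L^2[-1,1]$ as a real Hilbert space, with norm $\|\cdot\|_2$. Let $\mathcal{G}$ be the closure of the set of characteristic functions of Gaussian scale mixtures. This set is convex and closed under products, and its elements have modulus at most one.

For a random variable $y$ with characteristic function $\varphi_y$, put

$$D(y)=\operatorname{dist}(\varphi_y,\mathcal{G}),\qquad D_j(r)=D(rs_j).$$

Each $D_j$ is bounded and continuous. Comparison with $e^{-r^2t^2/2}$ gives $D_j(r)=o(r^2)$ as $r\to0$.

If $D_j\equiv0$, then $s_j$ is a Gaussian scale mixture. Indeed, there are then variables $W_m\ge0$ such that $E\{e^{-W_mt^2/2}\}$ is within $1/m$ of $\varphi_{s_j}$ in $L^2[-m,m]$. Along a subsequence, $W_m$ converges in law on $[0,\infty]$ to some $W$. Thus $\varphi_{s_j}(t)=E\{e^{-Wt^2/2}\}$ for almost all $t$, and by continuity for all $t\neq0$. Letting $t\to0$ shows that $W$ is almost surely finite.

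Under the hypothesis of (a), the maximum

$$M=\max_{j,\;r\neq0}D_j(r)/r^2$$

therefore exists and is positive.

**Step 2: strict subadditivity.** Let $y$ and $y'$ be independent, and let $\gamma,\gamma'\in\mathcal{G}$ be the points nearest to their characteristic functions. The identity

$$\varphi_y\varphi_{y'}-\gamma\gamma'=(\varphi_y-\gamma)\varphi_{y'}+\gamma(\varphi_{y'}-\gamma')$$

gives $D(y+y')\le D(y)+D(y')$. The inequality is strict if $D(y)>0$ and $y'$ is not constant, because then $|\varphi_{y'}|<1$ almost everywhere. Consequently,

$$D(\mathbf{z}^T\mathbf{s})\le\sum_jD_j(z_j)\le M\|\mathbf{z}\|^2. \tag{D.1}$$

Equality throughout forces $D_j(z_j)>0$ whenever $z_j\neq0$. By strictness, $\mathbf{z}$ then has at most one non-zero coordinate.

**Step 3: maximizers on the axes.** For $\lambda>0$, put

$$G_\lambda(\mathbf{z})=D(\mathbf{z}^T\mathbf{s})-\lambda\|\mathbf{z}\|^2,\qquad m(\lambda)=\max_{\mathbf{z}}G_\lambda(\mathbf{z}).$$

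The maximum exists because the first term is bounded and continuous.

For $M/2\le\lambda<M$, we have $m(\lambda)>0$, so every maximizer satisfies $D(\mathbf{z}^T\mathbf{s})>\lambda\|\mathbf{z}\|^2\ge M\|\mathbf{z}\|^2/2$. The left side is bounded, and it is $o(\|\mathbf{z}\|^2)$ at the origin. All these maximizers therefore lie in one compact set that excludes the origin. As $\lambda\uparrow M$, each of their limit points gives equality in (D.1), and so lies on a coordinate axis.

Choose $\delta>0$ such that $D_j(r)<Mr^2/2$ for all $j$ and all $0<|r|\le\delta$. For every $\lambda$ close enough to $M$, each maximizer has an index $i$ such that $|z_j|\le\delta$ for all $j\ne i$. By subadditivity, every $\mathbf{z}$ satisfies

$$G_\lambda(\mathbf{z})\le G_\lambda(z_i\mathbf{e}_i)+\sum_{j\neq i}\left[D_j(z_j)-\lambda z_j^2\right]. \tag{D.2}$$

At such a maximizer, the sum would be negative unless $z_j=0$ for all $j\ne i$. Hence every maximizer has the form $r\mathbf{e}_i$ with $D_i(r)>0$. In particular, $r\ne0$ and $s_i$ is not a Gaussian scale mixture.

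**Step 4: the choice of $\lambda$.** The function $m$ is convex, so it has a second-order Taylor expansion at almost every point. Fix such a point $\lambda$ in the range found in Step 3, and put $q=-m'(\lambda)$. There is $C>0$ such that, for all small $|\eta|$ and all $\mathbf{z}$,

$$G_\lambda(\mathbf{z})=G_{\lambda+\eta}(\mathbf{z})+\eta\|\mathbf{z}\|^2\le m(\lambda)+\eta(\|\mathbf{z}\|^2-q)+C\eta^2.$$

Since $\eta$ can have either sign, every maximizer has $\|\mathbf{z}\|^2=q$. When $\|\mathbf{z}\|^2$ is near $q$, the choice $\eta=-(\|\mathbf{z}\|^2-q)/(2C)$ gives

$$G_\lambda(\mathbf{z})\le m(\lambda)-\frac{(\|\mathbf{z}\|^2-q)^2}{4C}. \tag{D.3}$$

**Step 5: the learning function.** Fix a maximizer $\mathbf{z}_*$ of $G_\lambda$. Let $\varphi_*$ be the characteristic function of $\mathbf{z}_*^T\mathbf{s}$, and let $\gamma_*$ be its projection on $\mathcal{G}$. Define

$$k=\frac{\varphi_*-\gamma_*}{\|\varphi_*-\gamma_*\|_2},\qquad K(y)=\operatorname{Re}\int_{-1}^1\overline{k(t)}\left(e^{\mathrm{i}ty}-\gamma_*(t)\right)dt.$$

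The function $K$ and all its derivatives are bounded, so the derivative of (12) is a learning function.

By the projection property, $\langle k,\gamma-\gamma_*\rangle\le0$ for all $\gamma\in\mathcal{G}$. Hence, for every random variable $y$ and every $\gamma\in\mathcal{G}$,

$$E\{K(y)\}=\langle k,\varphi_y-\gamma_*\rangle\le\langle k,\varphi_y-\gamma\rangle\le\|\varphi_y-\gamma\|_2.$$

Thus $E\{K(y)\}\le D(y)$, with equality for $y=\mathbf{z}_*^T\mathbf{s}$. It follows that $H\le G_\lambda$ everywhere and that $H(\mathbf{z}_*)=m(\lambda)$. Every maximizer of $H$ is therefore a maximizer of $G_\lambda$, and has the form $r\mathbf{e}_i$ found in Step 3.

At such a point, the Hessian of $H$ is diagonal by Section 3.1. Since $H\le G_\lambda$ with equality there, (D.3) makes its $i$-th entry negative. By (D.2) and $D_j(z_j)=o(z_j^2)$, every other diagonal entry is at most $-2\lambda$. The point is therefore stable, which proves (a).

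**Step 6: part (b).** Sufficiency follows from (a), since the Gaussian ICs are Gaussian scale mixtures.

Conversely, suppose that $s_1$ has the law of $\sqrt W\nu$, so that $E\{W\}=1$. For any $\mathbf{z}$, put $W_{\mathbf{z}}=z_1^2W+\sum_{j\ge2}z_j^2$. Then $\mathbf{z}^T\mathbf{s}$ has the law of $\sqrt{W_{\mathbf{z}}}\,\nu$, and for every learning function,

$$H(\mathbf{z})=E\left\{H\left(\sqrt{W_{\mathbf{z}}}\,\mathbf{e}_2\right)\right\}.$$

The expectation exists because $F$ grows at most quadratically. Some multiple of $\mathbf{e}_2$ therefore has contrast at least $H(\mathbf{z})$. So if $H$ attains its maximum, it also attains it at a point whose output contains no contribution from $s_1$. ∎
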